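# Minimax errors of MCMC designs for nested expectations. The role of rejections and of slow mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fort, Gobet and Moulines estimate $\mathbb E[f(\mathbb E[R|X])]$ from $M$ steps of a Markov chain, with one draw of $R$ per step. We study the best root mean square error achievable in this format, for chains that do not react to the inner draws.

First, let $R\in[0,1]$ and impose no regularity on its conditional mean. Consider a Metropolis chain with root-$M$ ergodic averages and a known acceptance probability $\alpha$ that is bounded away from zero. For $f(r)=(r-p_\star)_+$, the minimax error multiplied by $\log M$ tends to $\beta\sqrt{p_\star(1-p_\star)}\,\mathbb E[\operatorname{artanh}\sqrt{\alpha(X)}]$, where $\beta$ is Bernstein's constant. For analytic $f$ with an exact geometric rate of polynomial approximation, we find the minimax exponent and the critical acceptance probability for the rate $M^{-1/2}$.

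Second, let $X$ have a density bounded above and below on a $d$-dimensional cube, let the conditional mean be $p$-smooth, and let $f(r)=(r-p_\star)_+^s$. Among designs that forget their past at rate $m^{-a}$, the best exponent is $\min\{1/2,\ s\max(p/(2p+d),\,1/(2a+2))\}$.

KEYWORDS: nested simulation, MCMC sampler, minimax lower bound, polynomial approximation

AMS CLASSIFICATION: 65C40, 62G08, 62C20, 41A10

## 1 Introduction

**Statement of the problem.** Let $X$ be a scenario $Y\in\mathbb R^d$ conditioned to lie in a rare set $\mathcal A$, and let $R$ be a payoff. The target is
$$\mathcal I:=\mathbb E[f(\phi_\star(X))],\qquad \phi_\star(x):=\mathbb E[R\,|\,X=x].\tag{1.1}$$
Fort, Gobet and Moulines [FGM17] run a Markov chain $X^{(1)},\dots,X^{(M)}$ on $\mathcal A$, draw one payoff at each step, and plug a least-squares estimate of $\phi_\star$ into the ergodic average. For Lipschitz $f$ and $p$-smooth $\phi_\star$, under a uniformity hypothesis on the ergodic constants, they obtain the error $M^{-p/(2p+d)}$. They compare it with the rate $M^{-1/4}$ of crude nested simulation at equal cost.

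In their bounds, dependence contributes an extra error, which vanishes for independent scenarios. We ask how far their rates can be improved by any estimator. The answer is governed by the opposite effect. A chain that stays in place yields several independent payoffs in one scenario, and these carry information on nonlinear functions of $\phi_\star$.

The *rejections* of a Metropolis chain create such repetitions. They make $\mathcal I$ estimable for bounded payoffs in every dimension, with no regularity of $\phi_\star$. Theorems 1 and 2 measure this effect exactly.

The *mixing rate* limits how long the repetitions can be. Theorems 3 and 4 give the resulting trade-off for smooth $\phi_\star$ on a cube, with a design density bounded above and below. For $f(r)=(r-p_\star)_+$, the regression rate of [FGM17] is optimal up to logarithms for every geometrically ergodic chain. If the design only has root-$M$ ergodic averages, the optimal exponent is $\max(p/(2p+d),1/4)$, the better of the two exponents in [FGM17].

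Section 2 contains the algorithms and the results, Section 3 an example, and Section 4 the proofs. Appendix A treats independent designs for comparison.

**Applications.** In risk management, $\phi_\star$ is the value of a portfolio in a stress scenario. The function $(r-p_\star)_+$ gives the expected excess over a threshold, as in the examples of [FGM17], and its powers give partial moments. Utility-based criteria lead to analytic $f$.

**Literature background and our contributions.** Lower bounds by moment matching, paired with upper bounds by polynomial approximation, go back to [LNS99]. In Gaussian white noise, that paper and [HJM20] study the $L_1$ norm of a smooth signal and find the exponent $p/(2p+1)$. Bernstein's constant appears in the exact risk of [CL11] for Gaussian means. We use these methods throughout.

The closest statistical model is that of $N$ coins tossed $k$ times each [TKV17, VKVK19]. There, the Wasserstein error is known up to constants in the range $k\asymp\log N$, where it is of order $1/\log N$. In a Metropolis chain, the number of tosses is random, unbounded and state dependent. We obtain the exact constant, and the exponent for analytic functionals. This requires the exact exponential growth of Bernstein coefficients, which we derive from the spectrum computed in [Der81].

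Unbiased estimators based on randomly truncated Taylor series are classical; see [CSS10, CCS24]. That a few replicates suffice for a quadratic $f$ is shown in [SAS11]. When replication counts can be chosen freely, multilevel methods reach $M^{-1/2}$ up to logarithms for Lipschitz $f$ [Gil15], and [Ngu27] proves fine lower bounds in that model. Our Algorithm 3 is a polynomial variant of the randomized multilevel idea of [RG15]. Upper bounds for regression with independent scenarios are given in [BDM15, LDWZ23].

To our knowledge, the minimax error has not previously been related to the acceptance probability or to the mixing rate of the outer sampler. Our lower bounds concern designs that ignore the inner draws and satisfy an ergodicity condition. They do not apply to unconstrained multilevel schemes.

## 2 Algorithms and convergence results

The law $\mu$ of $X$ has a Lebesgue density, and we write $\mu(g):=\int g\,\mathrm d\mu$. The law of $R$ given $X=x$ is $\mathsf Q(x,\cdot)$. A *design* is a random sequence $(X^{(m)})_{m\ge1}$ in $\mathcal A$ whose law does not depend on $\mathsf Q$. Given the design, the $R^{(m)}\sim\mathsf Q(X^{(m)},\cdot)$ are independent.

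For a class $\mathcal Q$ of kernels, set
$$\mathcal R_M:=\inf_{\widehat{\mathcal I}}\ \sup_{\mathsf Q\in\mathcal Q}\ \|\widehat{\mathcal I}-\mathcal I\|_2,\qquad \|\cdot\|_2:=(\mathbb E|\cdot|^2)^{1/2}.$$
The estimator is any function of $(X^{(1:M)},R^{(1:M)})$. It may depend on $f$, $\mu$ and the law of the design. Using the sampler's internal random variables does not lower $\mathcal R_M$, since they can be averaged out given $X^{(1:M)}$.

Constants $c,C>0$ never depend on $M$ or $\mathsf Q$, and bounds are stated for large $M$. We use the following conditions on the design.

- **(V)** There is $\tau<\infty$ such that $\mathbb E\big|\sum_{m\le M}\{g(X^{(m)})-\mu(g)\}\big|^2\le\tau M\|g\|_\infty^2$ for all $M$ and all bounded measurable $g$.
- **(F$_a$)** For a given $a>0$, $\mathbb E\|\mathrm{Law}(X^{(n+m)}|X^{(1:n)})-\mu\|_{\rm TV}\le Cm^{-a}$ for all $n,m\ge1$.
- **(G)** The design is a Markov chain with kernel $\mathsf P$, and $\sup_n\mathbb E\|\mathsf P^m(X^{(n)},\cdot)-\mu\|_{\rm TV}\le C\kappa^m$ for some $\kappa<1$ and all $m$.
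- **(M)** The design is a Markov chain with kernel $\mathsf P(x,\mathrm dz)=(1-\alpha(x))\delta_x(\mathrm dz)+\mathsf p(x,z)\,\mathrm dz$, and $\inf\alpha>0$.
- **(D)** Condition (M) holds, $\mu$ is invariant, and for some $\epsilon_0>0$ and all $x$, $\mathsf P(x,\cdot)\ge\epsilon_0\mu$ and $\alpha(x)\le1-\epsilon_0$.

Condition (D) implies (G), and (G) implies every (F$_a$). Expanding the square shows that (F$_a$) with $a>1$ implies (V). Condition (V) is assumption (ii) of [FGM17, Theorem 4], required for all bounded test functions.

The kernel $\mathsf P_{\rm GL}$ of [FGM17], taken from [GL15], satisfies (M) and (G) under the hypotheses of [FGM17, Corollary 3], with Lebesgue reference measure and a deterministic start. With Gaussian proposals and $\mathcal A$ a cube, it satisfies (D) by compactness.

### 2.1 Algorithms

Let $q$ be a polynomial of degree at most $k$, and let $e_j$ be the elementary symmetric polynomials. Define
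$$U_k[q](r_1,\dots,r_k):=\sum_{j=0}^k\frac{q^{(j)}(\theta)}{j!}\binom kj^{-1}e_j(r_1-\theta,\dots,r_k-\theta).\tag{2.1}$$
This is the unique symmetric multi-affine function equal to $q$ on the diagonal, so it does not depend on $\theta$. At independent arguments with common mean $\theta$, its expectation is $q(\theta)$.

Under (M), set
$$\chi_{m,k}:=\frac{\mathbf 1\{X^{(m)}=\dots=X^{(m+k-1)}\}}{(1-\alpha(X^{(m)}))^{k-1}}.$$
If $\alpha(X^{(m)})<1$, its conditional mean given $X^{(1:m)}$ is $1$. Algorithms 1 and 2 use these weights and therefore require $\alpha$.

Let $f_n$ be the best uniform approximation of $f$ on $[0,1]$ by a polynomial of degree at most $n$, and let $E_n=E_n(f)$ be its error.

**Algorithm 1 (using the rejections).** The input is a bounded integer function $D\ge0$ on $\mathcal A$, equal to $0$ where $\alpha=1$. Set $N:=\lfloor M/2\rfloor$.

1. For $m\le N$ and $1\le n\le D(X^{(m)})$, take $k:=\big\lceil (n+1)/\sqrt{\alpha(X^{(m)})}\,\big\rceil-1$ and
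$$W_{m,n}:=\chi_{m,k}\,U_k[f_n-f_{n-1}](R^{(m)},\dots,R^{(m+k-1)}).$$
For $n>D(X^{(m)})$, set $W_{m,n}:=0$.
2. Return $f_0+N^{-1}\sum_{m\le N}\sum_{n\geq 1}W_{m,n}$.

We only use $D=O(\log M)$, so all indices are at most $M$.

For $s>0$, write $s=s_0+s_1$ with $s_0$ an integer and $s_1\in(0,1]$. A function is *$s$-smooth with constant $H$* if its derivatives of orders $1,\dots,s_0$ are bounded by $H$, and those of order $s_0$ are $s_1$-Hölder with constant $H$. In the next two algorithms, $f$ is $s$-smooth on $[-1,2]$. In Algorithm 2, $\mathcal A=[0,1]^d$ and $\phi_\star$ is $p$-smooth.

**Algorithm 2 (corrected regression).**

1. Split the first $\lfloor M/2\rfloor$ observations into $2s_0+3$ consecutive groups of equal size $n$, discarding any remainder.
2. In each group, fit by least squares a polynomial of degree $\lceil p\rceil-1$ on each cube of the grid of mesh $h:=1/\lceil n^{1/(2p+d)}\rceil$. Clip the fits to $[0,1]$, and let $\widehat\phi$ be their pointwise median.
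3. With $y_m:=\widehat\phi(X^{(m)})$, return the average over $M/2<m\le M-s_0$ of
$$W_m:=f(y_m)+\sum_{j=1}^{s_0}\frac{f^{(j)}(y_m)}{j!}\,\chi_{m,j}\prod_{i=0}^{j-1}(R^{(m+i)}-y_m).$$

**Algorithm 3 (slowed chain).** The input is $a>0$ and a chain $(Z_i)$ satisfying (G).

1. Independently of $(Z_i)$, draw i.i.d. levels $\ell_i$ with $\pi_l:=\mathbb P(\ell_i=l)\propto4^{-l(a+1)}$ for $l\ge0$.
2. Form the design by repeating each $Z_i$ for a block of $K_i:=4^{\ell_i}$ steps. Stop after $M$ steps.
3. Let $g_l$ be the best approximation of $f$ on $[-1,2]$ of degree at most $2^l$, with $g_{-1}:=0$. Let $A_l$ be the average of $U_{4^l}[g_l-g_{l-1}]$ over the completed blocks of level $l$, or $0$ if there is none.
4. Return $\sum_lA_l$.

This design is the first coordinate of a Markov chain whose second coordinate is a countdown. It does not depend on $M$ or $f$.

### 2.2 Convergence results without regularity of $\phi_\star$

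Here $\mathcal A$ and $d$ are arbitrary, and $\mathcal Q$ is the class of all kernels supported in $[0,1]$. Define
$$u(x):=\operatorname{artanh}\sqrt{\alpha(x)}\in(0,\infty].$$
Let $\beta=0.2801\ldots$ be Bernstein's constant. By [Ber38], for $|c|<1$ the best error of degree $n$ for $|x-c|$ on $[-1,1]$ is asymptotic to $\beta\sqrt{1-c^2}/n$.

**Theorem 1.** *Assume (M) and (V), and let $f(r)=(r-p_\star)_+$ with $0<p_\star<1$. Then*
$$\lim_{M\to\infty}(\log M)\,\mathcal R_M=\beta\sqrt{p_\star(1-p_\star)}\int_{\mathcal A}\operatorname{artanh}\sqrt{\alpha(x)}\ \mu(\mathrm dx),$$
*whether the integral is finite or infinite.*

*Proof.* See Section 4.2. □

The proposal kernel enters the limit only through $\alpha$, and the limit increases with $\alpha$. An independent design has $\alpha\equiv1$ and an infinite limit. We do not claim that the convergence is uniform in the kernel.

**Theorem 2.** *Assume (M) and (V). Let $f$ be continuous on $[0,1]$ with $E_n(f)^{1/n}\to e^{-v}$, where $0<v<\infty$. Let $\bar u\in(0,\infty]$ be the $\mu$-essential supremum of $u$. Then*
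$$\mathcal R_M=M^{-\frac12\min(1,\,v/\bar u)+o(1)}.$$
*If $v>\bar u$, then $\mathcal R_M\asymp M^{-1/2}$.*

*Proof.* See Section 4.2. □

By Bernstein's theorem [Tre13, Chapter 8], $\{|z|+|1-z|<\cosh v\}$ is the largest ellipse with foci $0$ and $1$ in which $f$ is analytic. Its eccentricity is $1/\cosh v$, while $1-\alpha=1/\cosh^2u$.

The threshold therefore has a geometric form. *The rate is $M^{-1/2}$ if the essential infimum of the rejection probability exceeds the squared eccentricity, and it is polynomially slower if that infimum is smaller.*

### 2.3 Convergence results for a smooth $\phi_\star$

Now $\mathcal A=[0,1]^d$, and the density of $\mu$ lies between two positive constants. Fix $p,H>0$. The class $\mathcal Q$ consists of the kernels with conditional variance at most $1$ whose mean $\phi_\star$ is $[0,1]$-valued and $p$-smooth with constant $H$.

**Theorem 3.** *Let $f(r)=(r-p_\star)_+^s$ with $s>0$ and $0<p_\star<1$. Assume either (F$_a$), or (V) and $a=1$. Then $\mathcal R_M\ge cM^{-1/2}$, and*
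$$\mathcal R_M\ge\begin{cases}c\,M^{-s/(2a+2)}&\text{if }d>2ap,\\[2pt] c\,M^{-sp/(2p+d)}(\log M)^{-7s/2}&\text{if }d\le2ap.\end{cases}$$
*These bounds hold already for Bernoulli payoffs.*

*Proof.* See Section 4.3. □

**Theorem 4.** *Let $f$ be $s$-smooth on $[-1,2]$.*

*(i) Under (D), Algorithm 2 has error at most $C(M^{-1/2}+M^{-sp/(2p+d)})$, uniformly over $\mathcal Q$.*

*(ii) The design of Algorithm 3 satisfies (F$_a$). The error of this algorithm is at most $C(M^{-1/2}+M^{-s/(2a+2)})$ if $s\ne a+1$, and at most $CM^{-1/2}\log M$ if $s=a+1$. This part holds for any $\mathcal A$ and $\mu$, and needs only $\phi_\star\in[0,1]$ and conditional variance at most $1$.*

*Proof.* See Section 4.4. □

### 2.4 Asymptotically optimal choice of the design

Call $\liminf_M(-\log\mathcal R_M/\log M)$ the *exponent* of a design. For $0<a\le\infty$, set
$$\gamma(a):=\min\Big\{\frac12,\ s\max\Big(\frac p{2p+d},\frac1{2a+2}\Big)\Big\}.$$

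**Corollary 5.** *In the setting of Section 2.3, let $f(r)=(r-p_\star)_+^s$ with $s>0$ and $0<p_\star<1$.*

*(i) The largest exponent among designs satisfying (F$_a$) is $\gamma(a)$.*

*(ii) The supremum of the exponents among designs satisfying (V) is $\gamma(1)$.*

*(iii) Under (G) the exponent is at most $\gamma(\infty)$, with equality under (D).*

*Proof.* Theorem 3 bounds the exponents from above, with $a$ large in (iii). The kernel $\frac12\delta_x+\frac12\mu$ satisfies (D), so both parts of Theorem 4 are available. Choosing the better one proves (i). For (ii), do the same with $a\downarrow1$. Equality in (iii) is Theorem 4(i). □

In (i), the bounds match up to constants when $d>2ap$ and $s\ne a+1$. In the remaining cases they match up to a power of $\log M$, which we have not optimized.

For $s=1$, part (ii) identifies the crossover $p=d/2$ of [FGM17, Section 2.4] as a transition of the minimax problem itself. No design satisfying (V) has a better exponent than both of the methods compared there.

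For $s\ge4$ and $p<d/4$, we have $\gamma(\infty)>4p/(4p+d)$. By Appendix A, every chain satisfying (D) is then polynomially more accurate than exact independent sampling from $\mu$.

## 3 Application: a Put option in the tail

In [FGM17, Section 3.1], $\mu$ is the standard Gaussian law restricted to $(-\infty,y_\star]$. The proposal is $\mathcal N(\rho x,1-\rho^2)$ with $0<\rho<1$, so that
$$\alpha(x)=\Phi\Big(\frac{y_\star-\rho x}{\sqrt{1-\rho^2}}\Big).$$
Conditions (M) and (V) hold from a deterministic start, by the drift and minorization conditions verified there. The function $u$ grows quadratically, so it is $\mu$-integrable.

The payoff lies in $[0,K]$, with $K=100$ and $p_\star=10$. After rescaling, Theorem 1 gives
$$\mathcal R_M\sim\frac{30\,\beta\,\mu(u)}{\log M}$$
over all payoff laws on $[0,100]$. The faster convergence observed in [FGM17] therefore relies on the structure of their payoff, whose conditional mean is smooth. No change of estimator could give it for all bounded payoffs.

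Next, normalize the payoff to $[0,1]$ and take the utility $f(r)=\log(c_0+r)$ with $c_0>0$. Its Chebyshev coefficients have modulus $2e^{-nv}/n$, where $\cosh v=1+2c_0$. Hence $E_n^{1/n}\to e^{-v}$. Since $\alpha(x)\to1$ as $x\to-\infty$, we have $\bar u=\infty$, and no polynomial rate is achievable with $\mathsf P_{\rm GL}$.

Replace $\mathsf P_{\rm GL}$ by the lazy kernel $(1-\lambda)\delta_x+\lambda\mathsf P_{\rm GL}$ with $0<\lambda<1$. It inherits the drift and minorization conditions, and $\bar u=\operatorname{artanh}\sqrt\lambda$. Theorem 2 gives the rate $M^{-1/2}$ for
$$\lambda<1-(1+2c_0)^{-2},$$
and a polynomially slower rate above this value.

## 4 Proofs of the results of Section 2

### 4.1 Preliminary lemmas

We use the following duality [LNS99, CL11]. Let $g$ be continuous on a compact interval, with best error $E$ in degree $n$. Then there are probability measures $\nu_0,\nu_1$ on that interval, with equal moments up to order $n$, such that $\nu_1(g)-\nu_0(g)=2E$.

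**Lemma 1.** *Take two priors on $\mathcal Q$. Suppose that under prior $i$, $\mathcal I$ has mean $m_i$ and standard deviation at most $\varsigma$. Suppose that the two marginal laws of the data are within $\delta\le1$ in total variation. Then $\mathcal R_M\ge\frac12|m_1-m_0|\sqrt{1-\delta}-\varsigma$.*

*Proof.* Integrate $(\widehat{\mathcal I}-m_0)^2+(\widehat{\mathcal I}-m_1)^2\ge(m_1-m_0)^2/2$ against the minimum of the two laws. This gives $\|\widehat{\mathcal I}-m_i\|_2\ge\frac12|m_1-m_0|\sqrt{1-\delta}$ under prior $i$, for one of the two values of $i$. Apply Minkowski's inequality. □

Bernoulli payoffs with constant means $\theta_0$ and $\theta_0+cM^{-1/2}$ give data laws at Kullback–Leibler divergence $O(c^2)$. Thus, for any design,
$$f'(\theta_0)\ne0\text{ for some }\theta_0\in(0,1)\quad\Longrightarrow\quad\mathcal R_M\ge cM^{-1/2}.\tag{4.1}$$

**Lemma 2.** *Let $q$ have degree at most $n\le k$.*

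*(i) On $[0,1]^k$,*
$$U_k[q]^2\le(k+1)\,\lambda_n^{-1}\sup_{[0,1]}q^2,\qquad\text{where }\lambda_n:=\prod_{j=1}^n\frac{k+1-j}{k+1+j}.$$

*(ii) At i.i.d. arguments with mean $\theta\in[0,1]$ and variance at most $1$,*
$$\mathbb E\,U_k[q]^2\le\exp(en^2/k)\sup_{[-1,2]}q^2.$$

*Proof.* (i) By multi-affinity it suffices to consider the vertices of the cube. Let $c_i$ be the value at a vertex with $i$ ones, and let $b_{k,i}(r):=\binom kir^i(1-r)^{k-i}$. Unbiasedness for Bernoulli arguments gives $q=Bc:=\sum_ic_ib_{k,i}$.

The map $B$ is a bijection from $\mathbb R^{k+1}$, with squared norm $(k+1)^{-1}\sum c_i^2$, onto the polynomials of degree at most $k$ in $L_2[0,1]$. Its adjoint is $B^*g(i)=(k+1)\int_0^1 g\,b_{k,i}$, so
$$B^*(r^j)(i)=\frac{(i+1)\cdots(i+j)}{(k+2)\cdots(k+j+1)}.$$
Also, $B$ maps $i(i-1)\cdots(i-j+1)$ to $k(k-1)\cdots(k-j+1)r^j$. Hence the self-adjoint operator $BB^*$ is triangular in the monomial basis, with diagonal $\lambda_0>\lambda_1>\cdots$. On polynomials of degree at most $n$, its least eigenvalue is $\lambda_n$. Therefore
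$$\frac1{k+1}\sum_ic_i^2=\langle q,(BB^*)^{-1}q\rangle\le\lambda_n^{-1}\int_0^1q^2.$$

(ii) The terms of (2.1) are orthogonal, so $\mathbb E\,U_k[q]^2\le\sum_j(q^{(j)}(\theta)/j!)^2/\binom kj$. V. A. Markov's coefficient inequality [Tim63] gives $|q^{(j)}(\theta)|\le n^j\sup_{[\theta-1,\theta+1]}|q|$. Conclude with $\binom kj\ge(k/j)^j$ and $j^j\le e^jj!$. □

**Lemma 3.** *Assume (V), and set $\mathcal G_m:=\sigma(X^{(1:m)},R^{(1:m-1)})$. Let $W_m$ be $\mathcal G_{m+k}$-measurable, with $\mathbb E[W_m|\mathcal G_m]=g(X^{(m)})$ and $\|W_m\|_2\le B$. Then*
$$\Big\|\frac1N\sum_{m\le N}W_m-\mu(g)\Big\|_2\le\frac{B\sqrt{2k}+\sqrt\tau\,\|g\|_\infty}{\sqrt N}.$$

*Proof.* The variables $W_m-g(X^{(m)})$ have norm at most $B$ and are orthogonal at lags $k$ or more. Apply (V) to the remaining sum. □

### 4.2 Proof of Theorems 1 and 2

**Lemma 4.** *Assume (M) and (V), and let $f$ be continuous. If $\max D=O(\log M)$, Algorithm 1 has error at most*
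$$\int E_{D(x)}\,\mu(\mathrm dx)+\frac C{\sqrt M}\sum_{n=1}^{\max D}nE_{n-1}\sup_{x:\,D(x)\ge n}e^{(n+1)u(x)}.\tag{4.2}$$

*Proof.* Fix $n$ and $x$ with $1\le n\le D(x)$. Put $k_*:=(n+1)/\sqrt{\alpha(x)}$ and $k:=\lceil k_*\rceil-1$. Then $n\le k<k_*\le k+1$, and $k\le Cn$ because $\inf\alpha>0$. We have
$$\log\frac1{\lambda_n}=2\sum_{j=1}^n\operatorname{artanh}\frac j{k+1}\le2\int_0^{n+1}\operatorname{artanh}\frac t{k_*}\,\mathrm dt=2(n+1)u(x)+k_*\log(1-\alpha(x)).$$
Hence $(1-\alpha(x))^{-(k-1)}\lambda_n^{-1}\le e^{2(n+1)u(x)}$.

Since $|f_n-f_{n-1}|\le2E_{n-1}$ on $[0,1]$, Lemma 2(i) gives, on $\{X^{(m)}=x\}$,
$$\mathbb E[W_{m,n}^2|\mathcal G_m]\le CnE_{n-1}^2e^{2(n+1)u(x)}.$$
For every $x$, the conditional mean of $W_{m,n}$ is $(f_n-f_{n-1})(\phi_\star(x))\mathbf 1\{n\le D(x)\}$. Apply Lemma 3 for each $n$, with window length $Cn$, and sum over $n$. Together with $f_0$, the means telescope to $\int f_{D(x)}(\phi_\star(x))\,\mu(\mathrm dx)$. This is within $\int E_{D(x)}\,\mu(\mathrm dx)$ of $\mathcal I$. □

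**Lemma 5.** *Assume (M), and let $f$ be continuous. For $\eta\in(0,1)$, set*
$$t(x):=(1-\eta)\min(u(x),1/\eta),\qquad D(x):=\Big\lceil\frac{(1+\eta)\log M}{2t(x)}\Big\rceil.$$
*Then $\mathcal R_M\ge(1-\eta-o(1))\int E_{D(x)}\,\mu(\mathrm dx)$ as $M\to\infty$.*

*Proof.* The function $t$ takes values in a compact subset of $(0,\infty)$, and $u\ge t/(1-\eta)$. Hence
$$\vartheta:=\sup_x(1-\alpha(x))\cosh^2t(x)=\sup_x\frac{\cosh^2t(x)}{\cosh^2u(x)}<1.$$

**Priors.** Fix $M$. Partition $\mathcal A$ into cells by intersecting the level sets of $D$ with a dyadic grid. On a cell where $D=n$, let the payoff be Bernoulli with a constant mean $\theta$. Under prior $i$, draw these means independently across cells from
$$(1-\eta)\nu_{i,n}+\eta\,\mathrm{Unif}[0,1],$$
where $\nu_{0,n},\nu_{1,n}$ is the dual pair for $f$ in degree $n$.

The two means of $\mathcal I$ differ by $2(1-\eta)\int E_D\,\mathrm d\mu$. The variances are at most $\|f\|_\infty^2$ times the largest mass of a cell. They tend to $0$ as the grid is refined.

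Call a maximal constant stretch of $X^{(1:M)}$ a *run*. Moves have a density, so different runs are almost surely at different points. As the grid is refined, the probability that all runs lie in different cells tends to $1$. On this event, given the design, the payoffs of different runs are independent under both priors.

**One run.** Consider a run of length $k$ at $x$, and write $t=t(x)$, $n=D(x)$. The number of ones is sufficient. Let $P_0,P_1$ be its laws under the two priors. The uniform component gives $P_0(j)\ge\eta/(k+1)$ for $0\le j\le k$.

For suitable signs, the polynomial $g=\sum_j\pm b_{k,j}$ satisfies
$$\sum_j|P_1(j)-P_0(j)|=(1-\eta)(\nu_{1,n}-\nu_{0,n})(g)\le2E_n(g).$$
For complex $z$, we have $|g(z)|\le(|z|+|1-z|)^k$. We now apply Bernstein's ellipse bound [Tre13, Theorem 8.2]: a function that is analytic and bounded by $B$ on $\{|z|+|1-z|<\cosh t\}$ has $E_n\le2Be^{-nt}/(e^t-1)$. Here $B=\cosh^kt$. Consequently
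$$\mathrm{KL}(P_1\|P_0)\le\frac{k+1}\eta\Big(\sum_j|P_1(j)-P_0(j)|\Big)^2\le C_\eta(k+1)\cosh^{2k}(t)\,M^{-1-\eta}.$$

**All runs.** A run of length $k$ starting at time $m$ requires $k-1$ rejections. Given $X^{(1:m)}$, these have probability $(1-\alpha(X^{(m)}))^{k-1}$. The expected sum of the last bound over all runs is therefore at most
$$C_\eta M^{-1-\eta}\cdot M\cosh^2(1/\eta)\sum_{k\ge1}(k+1)\vartheta^{k-1}=O(M^{-\eta}),$$
uniformly in the grid.

By the inequalities of Pinsker and Jensen, the two laws of the data are within $O(M^{-\eta/2})$ in total variation, plus the probability that two runs share a cell. Apply Lemma 1 and let the mesh tend to $0$. □

*Proof of Theorem 1.* An affine change of variable in Bernstein's limit gives $nE_n\to\frac\beta2\sqrt{p_\star(1-p_\star)}$. Lemma 5 and Fatou's lemma yield
$$\liminf_M(\log M)\mathcal R_M\ge\frac{1-\eta}{1+\eta}\,\beta\sqrt{p_\star(1-p_\star)}\,\mu(t).$$
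As $\eta\downarrow0$, $\mu(t)\uparrow\mu(u)$, which proves the lower bound.

For the upper bound, assume $\mu(u)<\infty$ and run Algorithm 1 with
$$D(x):=\max\Big(0,\Big\lfloor\frac{(1-\eta)\log M}{2u(x)}\Big\rfloor-1\Big).$$
For $1\le n\le D(x)$ we have $e^{(n+1)u(x)}\le M^{(1-\eta)/2}$. So the second term of (4.2) is $O(M^{-\eta/2}\log^2M)$.

Since $E_n\le C/(n+2)$, we have $(\log M)E_{D(x)}\le C_\eta u(x)$. By dominated convergence, $\log M$ times the first term of (4.2) tends to $\beta\sqrt{p_\star(1-p_\star)}\,\mu(u)/(1-\eta)$. Let $\eta\downarrow0$. □

*Proof of Theorem 2.* Fix $0<u'<\bar u$ and $\eta<\min(1,1/u')$. The set $\{u\ge u'\}$ has positive mass. On it, the degree in Lemma 5 is at most $1+(1+\eta)\log M/(2(1-\eta)u')$. Letting $\eta\downarrow0$ and $u'\uparrow\bar u$ gives
$$\mathcal R_M\ge M^{-v/(2\bar u)+o(1)}.$$
The function $f$ is analytic and nonconstant, so (4.1) also holds.

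If $\bar u=\infty$, the upper bound is trivial. Otherwise, take $\bar D:=\lfloor\log M/(2\bar u)\rfloor$ and $D:=\bar D\,\mathbf 1\{u\le\bar u\}$. Then (4.2) is at most
$$E_{\bar D}+CM^{-1/2}\sum_{n=1}^{\bar D}nE_{n-1}e^{(n+1)\bar u}.$$
This is $O(M^{-1/2})$ if $v>\bar u$, and $M^{-v/(2\bar u)+o(1)}$ otherwise. □

### 4.3 Proof of Theorem 3

The first step shows that an ergodic design cannot visit many small cells often.

**Lemma 6.** *Assume either (F$_a$), or (V) and $a=1$. Let $C_1,\dots,C_L$ be disjoint sets with $M\mu(C_j)\le\Lambda$, where $\Lambda\ge1$. Let $N_j$ be the number of visits to $C_j$ up to time $M$. For $T\ge1$ and any integer $b\ge a+2$,*
$$\mathbb E\sum_j\min(1,N_j/T)^b\le3L\Big(\frac{36b^2\Lambda}T\Big)^{b/2}+\frac{Cb^aM}{T^{a+1}},\tag{4.3}$$
*where $C$ depends only on $a$ and on the constant in the assumption.*

*Proof.* ▷ *Case (V).* Apply (V) to $g=\sum_j\pm\mathbf 1_{C_j}$ and average over independent signs. This gives $\sum_j\mathbb E(N_j-M\mu(C_j))^2\le\tau M$. Distinguishing whether $N_j\le2\Lambda$ or not,
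$$\min(1,N_j/T)^b\le(2\Lambda/T)^{b/2}+4(N_j-M\mu(C_j))^2/T^2.$$
Summing over $j$ proves (4.3).

▷ *Case (F$_a$).* We use a weighted form of the usual coupling with independent variables. Fix an integer $k\ge1$. For $m>k$, let $\xi_m$ be the law of $X^{(m)}$ given $X^{(1:m-k)}$, and set
$$w_m:=\frac{\mathrm d(\xi_m\wedge\mu)}{\mathrm d\xi_m}(X^{(m)})\in[0,1].$$
Then $\mathbb E[1-w_m]\le Ck^{-a}$ and $\mathbb E[w_m\mathbf 1_{C_j}(X^{(m)})\,|\,X^{(1:m-k)}]\le\mu(C_j)$.

We have $N_j\le k+N_j'+N_j''$, where $N_j'$ and $N_j''$ count the visits after time $k$ with weights $w_m$ and $1-w_m$ respectively. Since $\sum_j\mathbb EN_j''\le CMk^{-a}$, the expected number of cells with $N_j''\ge bk$ is at most $CMk^{-a}/(bk)$.

Split $N_j'$ into $k$ sums $S_1,\dots,S_k$ according to $m$ modulo $k$. Each has at most $M/k$ terms. For $\lambda>0$, successive conditioning gives $\mathbb Ee^{\lambda S_i}\le\exp((e^\lambda-1)\Lambda/k)$. By convexity, the same bound holds for $\mathbb Ee^{\lambda N_j'/k}$. Taking $e^\lambda=1+bk/\Lambda$ yields $\mathbb P(N_j'\ge bk)\le(e\Lambda/(bk))^b$. Therefore
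$$\mathbb E\,\#\{j:N_j\ge3bk\}\le L\Big(\frac{e\Lambda}{bk}\Big)^b+\frac{CM}{bk^{a+1}}.\tag{4.4}$$

Take $k_i:=2^i\lceil\sqrt{\Lambda T}\rceil$ and $y_i:=6bk_i/T$ for $i\ge0$. Then
$$\sum_j\min(1,N_j/T)^b\le L(3bk_0/T)^b+\sum_{i\ge0}\min(1,y_i)^b\,\#\{j:N_j\ge3bk_i\}.$$
Take expectations and insert (4.4). The leading term and the first terms of (4.4) sum to at most $3L(6b\sqrt{\Lambda/T})^b$. The second terms of (4.4) contribute at most
$$Cb^aMT^{-(a+1)}\sum_i\min(1,y_i)^by_i^{-(a+1)}.$$
The last sum is at most $\sum_i\min(y_i,1/y_i)\le4$. □

*Proof of Theorem 3.* The bound $cM^{-1/2}$ is (4.1).

**Priors.** Split $[0,1]^d$ into $L=h^{-d}$ cubes $C_j$ of side $h$. Let $\psi_j$ be the rescaling to $C_j$ of a fixed nonzero function $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. Consider Bernoulli payoffs with mean
$$\phi_\theta=p_\star+\epsilon\sum_j\theta_j\psi_j,\qquad\theta\in[-1,1]^L,\qquad\epsilon:=c_1h^p.\tag{4.5}$$
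They belong to $\mathcal Q$ for a small fixed $c_1$. Put $T:=p_\star(1-p_\star)/\epsilon^2$, so that $L\asymp T^{d/(2p)}$.

Fix an integer $b\ge a+2$ and put $n:=2b-1$. Let $q$ be the best approximation of degree $n$ to $x_+^s$ on $[-1,1]$, with error $E$. Then $|q|\le E$ on $[-1,0]$. Chebyshev's extremal inequality gives
$$|q(n^{-2})|\le E\cosh\big(n\operatorname{arcosh}(1+2n^{-2})\big)\le e^2E.$$
Hence $E\ge n^{-2s}/(1+e^2)$.

Under prior $i$, draw the $\theta_j$ independently from $\nu_i$, where $\nu_0,\nu_1$ is the corresponding dual pair. We have
$$\mathcal I=\epsilon^s\sum_j\mu(\psi_j^s)(\theta_j)_+^s,\qquad\mu(\psi_j^s)\asymp1/L.$$
So the two means differ by at least $c\epsilon^sb^{-2s}$, and the standard deviations are at most $C\epsilon^sL^{-1/2}$.

**Distance between the data laws.** Condition on the design, and set $\zeta_m:=(R^{(m)}-p_\star)/\sqrt{p_\star(1-p_\star)}$. Relative to Bernoulli($p_\star$) payoffs, the likelihood in cell $j$ is
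$$\prod_{m:\,X^{(m)}\in C_j}\big(1+T^{-1/2}\theta_j\psi_j(X^{(m)})\zeta_m\big).$$
Expand this product and integrate against $\nu_1-\nu_0$. The terms of degree below $2b$ vanish, and the remaining products of the $\zeta_m$ are orthonormal. If $N_j\le T$, the total variation distance in this cell is therefore at most
$$\Big(\sum_{l\ge2b}\frac{(N_j/T)^l}{l!}\Big)^{1/2}\le(N_j/T)^b.$$
The cells are independent given the design. So the distance $\delta$ between the two laws of the data is bounded by (4.3), with $\Lambda=1+CM/L$.

**Choice of parameters.** Suppose $d>2ap$. Choose $h$ so that $T\sim AM^{1/(a+1)}$, for a constant $A$. Since $1+d/(2p)>a+1$, the ratio $\Lambda/T$ decays like a negative power of $M$. For a large fixed $b$, independent of $A$, the first term of (4.3) tends to $0$. For large $A$, the second term is then eventually below $1/2$. Lemma 1 gives
$$\mathcal R_M\ge c\epsilon^s\asymp M^{-s/(2a+2)}.$$

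Suppose $d\le2ap$. Take $b=\lceil\log M\rceil$ and $T\sim M^{2p/(2p+d)}\log^3M$. Then $\Lambda/T\le C\log^{-3}M$ and $T^{a+1}\ge cM(\log M)^{3(a+1)}$. Both terms of (4.3) tend to $0$. Since $L^{-1/2}=o(b^{-2s})$, Lemma 1 gives $\mathcal R_M\ge cT^{-s/2}b^{-2s}$, which is the claimed bound. □

### 4.4 Proof of Theorem 4

**Part (i).** Write $\mathsf P=\epsilon_0\mu+(1-\epsilon_0)\mathsf P'$. The kernel $\mathsf P'$ preserves $\mu$, so $\mathsf P$ contracts centred functions in $L_2(\mu)$ by the factor $1-\epsilon_0$. Moreover, a chain with any start couples with a stationary one in a geometric time. Hence, uniformly in the initial law,
$$\mathbb E\Big|\sum_{m\le n}\{g(X^{(m)})-\mu(g)\}\Big|^2\le C\big(n\mu(g^2)+\|g\|_\infty^2\big).\tag{4.6}$$

Fix $x$ and one group of size $n$. Note that $nh^d\asymp h^{-2p}$. Let $\mathbf b$ be the vector of monomials of degree at most $\lceil p\rceil-1$ in the rescaled coordinates of the grid cube containing $x$, extended by $0$ outside that cube. Set
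$$G:=(nh^d)^{-1}\sum_m\mathbf b(X^{(m)})\mathbf b(X^{(m)})',\qquad\bar G:=h^{-d}\mu(\mathbf b\mathbf b').$$
The eigenvalues of $\bar G$ lie in a fixed interval $[2c,C]$. By (4.6), the event $\|G-\bar G\|\le c$ fails with probability at most $Ch^{2p}$.

On this event the cube contains at most $Cnh^d$ points. The fit at $x$ is a linear combination of their payoffs, with weights $O(1/(nh^d))$, and it reproduces polynomials. Given the design, its bias is $O(h^p)$ and its variance is $O(h^{2p})$. Thus the clipped fit has mean squared error at most $Ch^{2p}$ at $x$, conditionally on all earlier groups.

If the median errs by more than $t$, then at least $s_0+2$ of the fits do. This has probability at most $C(h^p/t)^{2(s_0+2)}$. Since $s_0+2>s$, integration in $t$ gives
$$\sup_x\mathbb E|\widehat\phi(x)-\phi_\star(x)|^{2s}\le Ch^{2sp}.$$

Now condition on the first half of the data. The variables $W_m$ of Algorithm 2 have bounded second moments, because $1-\alpha\ge\epsilon_0$ and the payoffs are conditionally independent. Also $\mathbb E[W_m|\mathcal G_m]=g(X^{(m)})$, where $g(x)$ is the Taylor polynomial of $f$ of order $s_0$ at $\widehat\phi(x)$, evaluated at $\phi_\star(x)$. Hence
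$$|g-f\circ\phi_\star|\le C|\widehat\phi-\phi_\star|^s.$$
Lemma 3 applies by (4.6). The error is therefore at most $C(M^{-1/2}+h^{sp})$, as claimed.

**Part (ii), mixing.** The block lengths satisfy $\mathbb P(K_1\ge t)\le t^{-(a+1)}$ for all $t>0$. Let $I(n)$ be the index of the block containing time $n$, and put $J:=I(n+m)-I(n)$. Condition on the levels and on $Z_1,\dots,Z_{I(n)}$. By (G) and convexity, the left side of (F$_a$) is at most $C\,\mathbb E\kappa^J$.

Let $W$ be the number of steps left in block $I(n)$ after time $n$. Summing over the possible starting times of that block,
$$\mathbb P(W\ge t)\le\sum_{i\ge1}\mathbb P(K_1\ge i+t)\le t^{-a}/a.$$
The index $I(n)$ is a stopping time for $(K_i)$, so the later lengths are again i.i.d. If $J=j$, then one of $W,K_{I(n)+1},\dots,K_{I(n)+j}$ is at least $m/(j+1)$. Thus $\mathbb P(J=j)\le C(j+1)^{a+1}m^{-a}$. Summing against $\kappa^j$ proves (F$_a$).

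**Part (ii), error.** Put $q_l:=g_l-g_{l-1}$. Jackson's theorem gives $\sup_{[-1,2]}|q_l|\le C2^{-ls}$ and $\mathcal I=\sum_l\mu(q_l\circ\phi_\star)$.

Let $n_l$ be the number of completed blocks of level $l$, and condition on the levels. Lemma 2(ii), with $n=2^l$ and $k=4^l$, bounds the second moment of each summand of $A_l$ by $C4^{-ls}$. Given $(Z_i)$, these summands are independent with means $q_l(\phi_\star(Z_i))$. By (G), for bounded $g$,
$$\big|\mathbb E[(g(Z_i)-\mu(g))(g(Z_j)-\mu(g))]\big|\le C\kappa^{|i-j|}\|g\|_\infty^2.$$
Consequently
$$\|A_l-\mu(q_l\circ\phi_\star)\|_2^2\le C4^{-ls}\,\mathbb E[1/\max(n_l,1)].$$

Take $w:=1+a/2$, so that $\mathbb EK_1^w<\infty$. The time between two completions of level $l$ consists of a geometric number, of mean $O(1/\pi_l)$, of blocks of other levels, followed by $4^l\le C/\pi_l$ steps. Conditioning on this number and using Minkowski's inequality, its $L_w$ norm is at most $C/\pi_l$.

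The time of the $(i+1)$-th completion thus has $L_w$ norm at most $Ci/\pi_l$ for $i\ge1$. Markov's inequality gives $\mathbb P(n_l\le i)\le(Ci/(M\pi_l))^w$. Since $w>1$,
$$\mathbb E\frac1{\max(n_l,1)}=\sum_{i\ge1}\frac{\mathbb P(n_l\le i)}{i(i+1)}\le C\min\Big(1,\frac1{M\pi_l}\Big).$$
The total error is at most
$$C\sum_{l\ge0}2^{-ls}\min\big(1,\,2^{l(a+1)}M^{-1/2}\big).$$
Splitting the sum where $2^{l(a+1)}\asymp\sqrt M$ gives the stated bounds. □

## A Independent designs

The next bound is the classical obstruction for smooth integral functionals [BM95]. We include its proof in our setting to support the comparison in Section 2.4.

**Proposition 6.** *In the setting of Section 2.3, let the design be i.i.d. with law $\mu$, and let $p<d/4$. Assume that $f$ is $C^2$ near some $\theta_0\in(0,1)$, with $f''(\theta_0)\ne0$. Then $\mathcal R_M\ge cM^{-4p/(4p+d)}$.*

*Proof.* Use the family (4.5) with $\theta_0$ in place of $p_\star$. Compare $\theta=0$ with independent uniform signs $\theta_j$. By Taylor's formula, the means of $\mathcal I$ differ by at least $c\epsilon^2$. The standard deviations are $O(\epsilon L^{-1/2})=o(\epsilon^2)$.

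If $\theta'$ is an independent copy of $\theta$, the $\chi^2$ divergence between the data laws satisfies
$$1+\chi^2=\mathbb E\Big(1+T^{-1}\sum_j\theta_j\theta_j'\,\mu(\psi_j^2)\Big)^M\le\exp\Big(\frac{CM^2}{T^2L}\Big).$$
For $T\sim AM^{4p/(4p+d)}$ with $A$ large, we get $\chi^2\le1$. Lemma 1 concludes the proof. □
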